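# Optimal Gaussian Side Information for Secure Source Coding with an Access Structure under an SNR Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar Gaussian source of variance $\sigma^2$ that is compressed into a public database, and $L$ users who hold jointly Gaussian side information. Authorized sets of users must recover the source within distortion $D$, and the other sets should learn as little as possible. ZivariFard and Chou determined the minimum leakage when the side information is given. We ask which side information is best. The users may observe vectors of any finite dimension in unit white noise, and the joint covariance of the noiseless signals has spectral norm at most $P$. For $D\le\sigma^2/(1+P)$, the optimal leakage is $\frac12\log(\sigma^2/D)$ minus a secrecy gain that does not depend on $D$. The main result is the exact gain of every threshold access structure at every $P$, given by a scalar recursion from $L-2$ to $L$ users. For majority with $L$ odd, the recursion is solved by Legendre polynomials. For a general access structure, the gain is computed by a semidefinite program and is within one bit of $\log(1+\sqrt P/W)$, where $W$ is the monotone span program witness size of the structure.

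## I. Introduction

In the storage model of ZivariFard and Chou [1], no secure channels are available. The encoded data are public, and only side information distinguishes an authorized set of users from an unauthorized one. The side information thus plays the role that the shares play in secret sharing [2]. Shares, however, are designed for the access structure, whereas the side information in [1] is fixed in advance.

### A. Problem overview

We let a designer choose the linear measurements that the users take, subject to a signal-to-noise ratio (SNR) constraint $P$. As in [1], the encoder sees only the source. Without side information, the leakage is $\frac12\log(\sigma^2/D)$. We call the largest possible reduction of this leakage, for $D\le\sigma^2/(1+P)$, the *secrecy gain*.

The obvious design gives each user an independently corrupted copy of the source. This is the case treated in the threshold analysis of [1]. Its gain is below half a bit at every SNR, as soon as some minimal authorized set has two or more users. To do better, the measurements must contain interference that authorized sets can cancel and other sets cannot. We determine how much this can achieve when vector observations are allowed.

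### B. Novelties and main challenges

Our results are the following.

- For every threshold $t$, number of users $L$, and SNR $P$, we find the gain exactly (Theorem 3). At high SNR it is $\frac12\log\frac{P}{t(L-t+1)}+o(1)$. We also obtain a closed form for majority with $L$ odd, and a necessary and sufficient condition for independent noises to be optimal (Corollary 2).
- We characterize the collections of estimation errors that the $2^L$ sets of users can have simultaneously (Theorem 1).
- For every access structure, one parameter $W$ determines the gain to within one bit at all SNRs, and up to $o(1)$ as $P\to\infty$ (Theorem 2). In the worst case, one bit of gain requires an SNR of $2^{\Theta(L)}$ (Corollary 1).

The main challenge is the converse for thresholds, which must cover measurements of arbitrary dimension. We show that every symmetrized design for $L$ users contains a design for $L-2$ users, together with two error terms. These terms need not vanish. However, their coefficients decrease with the size of the coalition, so they cannot favor the authorized sets. This gives a recursion that an explicit construction meets with equality.

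### C. Related works

Secure lossy source coding with one decoder and one eavesdropper is studied in [3]–[5]. Access structures are treated in [1] and, for secret sharing from correlated sources, in [6], [7]. In all these works the joint distribution is given. To our knowledge, its optimization for a prescribed access structure has not been studied. Secret sharing over the real and complex numbers is considered in [8]–[10], where particular constructions are analyzed.

We borrow several tools. Span programs are due to [11] and witness size to [12]. Without the monotonicity restriction, the optimal witness size equals the general adversary bound for quantum query complexity [13], [14]. Approximate and monotone variants are studied in [15]. The lower bound in Corollary 1 adapts the pattern matrix method [16], as used for monotone span programs in [17].

The functions in (9) below are known in the theory of composites as effective conductivities. The map $\varphi_k$ in Theorem 3 has the Hashin–Shtrikman form, and its inverse corresponds to Milton's $Y$-transformation [18]. Theorem 1 is an interpolation criterion of Agler–Pick type [19]. Block diagonalization of symmetric semidefinite programs is standard, see, e.g., [20].

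### D. Paper organization

Sections II and III give the notation and the problem. Section IV states the results. Section V proves Theorem 1 and the converses, and Section VI concludes. The remaining proofs are in the appendices.

## II. Notation

Logarithms are in base 2, and $[x]^+\triangleq\max\{x,0\}$. The Euclidean and spectral norms are both written $\|\cdot\|$. We write $G\succeq0$ when $G$ is real, symmetric and positive semidefinite. The set of users is $\mathcal L\triangleq\{1,\dots,L\}$. Throughout, $P>0$ and $K\triangleq1+P$. For a user $\ell$ and a set of users $S$, let $y_\ell(S)\triangleq K$ if $\ell\in S$, and $y_\ell(S)\triangleq1$ otherwise.

## III. Problem Statement

An access structure $\mathbb A$ is a family of subsets of $\mathcal L$ that is closed under supersets, with $\mathcal L\in\mathbb A$ and $\emptyset\notin\mathbb A$. Let $\mathbb B\triangleq2^{\mathcal L}\setminus\mathbb A$.

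**Definition 1.** A *design* with SNR at most $P$ consists of real matrices $H_1,\dots,H_L$ of any finite sizes, with a common number of columns, such that $\sum_\ell H_\ell^\top H_\ell\preceq PI$. The source and the side information are
$$X=\sigma\xi_1,\qquad \mathbf Y_\ell=H_\ell\boldsymbol\xi+\mathbf N_\ell,\quad \ell\in\mathcal L,$$
where $\boldsymbol\xi,\mathbf N_1,\dots,\mathbf N_L$ are independent standard Gaussian vectors. The *profile* of the design is the function $f(S)\triangleq\sigma^2/\operatorname{Var}(X|\mathbf Y_S)$, where $\mathbf Y_S\triangleq(\mathbf Y_\ell)_{\ell\in S}$.

Every zero-mean nonsingular Gaussian distribution is of this form for some $P$, once the observations are scaled so that $\operatorname{Cov}(\mathbf Y_{\mathcal L}|X)\succeq I$. Every profile satisfies $1\le f\le K$.

A design has *independent noises* if the $\mathbf Y_\ell$ are independent given $X$. The profiles of such designs are the functions $1+\sum_{\ell\in S}s_\ell$ with $s_\ell\ge0$ and $\sum_\ell s_\ell\le P$.

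**Definition 2** ([1]). Fix a design and $0<D<\sigma^2$, and take $n$ i.i.d. copies of $(X,\mathbf Y_{\mathcal L})$. An encoder maps $X^n$ to a public message $M$ of rate $R$. The pair $(R,\Delta)$ is achievable if, for some sequence of codes and in the limit $n\to\infty$, every $A\in\mathbb A$ estimates $X^n$ from $(M,\mathbf Y_A^n)$ with mean square error at most $D$ per symbol, and $\frac1nI(X^n;M,\mathbf Y_B^n)\le\Delta$ for every $B\in\mathbb B$.

Let
$$a\triangleq\min_{A\in\mathbb A}f(A),\qquad b\triangleq\max_{B\in\mathbb B}f(B),\qquad r\triangleq\sigma^2/D .$$
By [1, Theorem 1 and Remark 1], $(R,\Delta)$ is achievable if and only if $R\ge[\frac12\log(r/a)]^+$ and
$$\Delta\ge\begin{cases}[\frac12\log(r/a)]^++\frac12\log b,&a\ge b,\\[2pt] \frac12\log\big([r-a]^++b\big),&a\le b.\end{cases}\tag{1}$$
Each user observes a scalar in [1], but (1) also holds for vectors. Indeed, a set $S$ has a sufficient statistic $\sqrt{f(S)-1}\,X/\sigma+N$ with $N$ standard Gaussian. These statistics are stochastically degraded versions of one another, so only the weakest authorized set and the strongest unauthorized set matter.

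**Definition 3.** Let $\Delta^\star(D,\mathbb A,P)$ be the infimum of the achievable $\Delta$ over all rates and all designs with SNR at most $P$. Let $\rho(\mathbb A,P)$ be the maximum of $a/b$ over these designs. The *secrecy gain* is $\frac12\log\rho(\mathbb A,P)$.

The maximum exists by Theorem 1, and $\rho\ge1$. The following consequence of (1) is proved in Appendix A.

**Proposition 1.** Write $\rho=\rho(\mathbb A,P)$. If $D\le\sigma^2/(1+P)$, then
$$\Delta^\star(D,\mathbb A,P)=\tfrac12\log\frac{\sigma^2}{D}-\tfrac12\log\rho .\tag{2}$$
For every $D<\sigma^2$,
$$\Big[\tfrac12\log\frac r\rho\Big]^+\le\Delta^\star(D,\mathbb A,P)\le\tfrac12\log\Big(1+\frac{r-1}{\rho}\Big),$$
and these two bounds differ by at most half a bit.

Suppose that the noises are independent and that a minimal authorized set has at least two users. Removing its weakest user divides $f$ by less than two. Hence $a/b<2$, which is the half-bit limit mentioned in Section I.

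## IV. Main Results

### A. Results for general access structures

**Theorem 1.** A function $f:2^{\mathcal L}\to\mathbb R$ is the profile of a design with SNR at most $P$ if and only if $f(\emptyset)=1$ and there are matrices $G_0,\dots,G_L\succeq0$, indexed by the subsets of $\mathcal L$, such that
$$G_0(S,T)+\sum_{\ell=1}^Ly_\ell(S)G_\ell(S,T)=f(S)\quad\text{for all }S,T\subseteq\mathcal L.\tag{3}$$
The set of profiles is convex and compact, and observations of dimension $2^L$ per user suffice.

Together with (1), this describes every rate-leakage pair that some design can achieve. In particular, $\rho(\mathbb A,P)$ is the value of a semidefinite program: drop the normalization $f(\emptyset)=1$, and maximize $\min_{\mathbb A}f$ subject to (3) and $\max_{\mathbb B}f\le1$.

The next theorem separates the roles of $\mathbb A$ and $P$. Consider vectors $p_A=(p_{A,\ell})_\ell$ and $q_B=(q_{B,\ell})_\ell$ in a direct sum of $L$ Euclidean spaces such that, for all $A\in\mathbb A$ and $B\in\mathbb B$,
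$$p_{A,\ell}=0\ \ (\ell\notin A),\qquad q_{B,\ell}=0\ \ (\ell\in B),\qquad\langle p_A,q_B\rangle=1.\tag{4}$$
These are the positive and negative witnesses of a real monotone span program. The *monotone witness size* $W(\mathbb A)$ is the infimum of $\max_A\|p_A\|\cdot\max_B\|q_B\|$ subject to (4). It is at least one, and it is finite by Appendix D.

**Theorem 2.** For every access structure $\mathbb A$ and every $P>0$, with $W=W(\mathbb A)$,
$$\max\Big\{1,\frac{1+P}{W^2}\Big\}\le\rho(\mathbb A,P)\le\Big(1+\frac{\sqrt P}{W}\Big)^2.\tag{5}$$
Hence the secrecy gain is within one bit of $\log(1+\sqrt P/W)$. For fixed $\mathbb A$ and $P\to\infty$, it is $\frac12\log P-\log W+o(1)$.

The converse is proved in Section V-B and the achievability in Appendix B.

The storage rate in (1) never exceeds $\frac12\log r$, however complex the access structure is. In [1], such a rate is contrasted with the exponential share sizes of known secret sharing schemes. The next result, proved in Appendix D, shows that an exponential cost reappears in the SNR.

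**Corollary 1.** Every access structure on $L$ users satisfies $\rho(\mathbb A,P)\ge\frac{1+P}{49}(3/4)^L$. There is also a constant $c>0$ such that, for infinitely many $L$, some access structure on $L$ users satisfies $\rho(\mathbb A,P)\le(1+2^{-cL}\sqrt P)^2$ for all $P$.

### B. Results for threshold access structures

For integers $0\le z<t\le L$, define
$$\rho_L(t,z)\triangleq\max_f\frac{\min_{|A|\ge t}f(A)}{\max_{|B|\le z}f(B)},$$
where $f$ ranges over the profiles with SNR at most $P$. For $\mathbb A_t\triangleq\{A:|A|\ge t\}$, we have $\rho(\mathbb A_t,P)=\rho_L(t,t-1)$. Smaller values of $z$ correspond to measuring the leakage only at sets of at most $z$ users.

For $0\le k\le L$ and $\lambda\in[0,\infty]$, let
$$\mu_k\triangleq1+\frac kLP,\qquad\nu_k\triangleq1+\frac{L-k}LP,\qquad\varphi_k(\lambda)\triangleq\frac{K+\mu_k\lambda}{\nu_k+\lambda},$$
with $\varphi_k(\infty)\triangleq\mu_k$. The map $\varphi_k$ is nondecreasing, because
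$$\delta_k\triangleq\mu_k\nu_k-K=k(L-k)P^2/L^2\ge0 .$$

**Theorem 3.** For every $P>0$, we have $\rho_L(t,0)=\mu_t$ and $\rho_L(L,z)=\nu_z$. For $1\le z<t\le L-1$,
$$\rho_L(t,z)=\max_{\lambda\in[0,\infty]}\frac{\varphi_t\big(\lambda\,\rho_{L-2}(t-1,z-1)\big)}{\varphi_z(\lambda)},\tag{6}$$
where the same $P$ is used on both sides.

The converse is proved in Sections V-C and V-D, and the achievability in Appendix B. The following consequences are derived in Appendix C.

**Corollary 2.** Let $m\triangleq L-t+1$.

1. For fixed $t$ and $L$, $\lim_{P\to\infty}\rho(\mathbb A_t,P)/P=1/(tm)$.
2. If $L=2t-1$, then, with $\mathsf P_j$ the Legendre polynomial of degree $j$ and $x\triangleq1+2/P$,
$$\rho(\mathbb A_t,P)=\frac1{1+P}\left(\frac{\mathsf P_t(x)+\mathsf P_{t-1}(x)}{\mathsf P_t(x)-\mathsf P_{t-1}(x)}\right)^2.\tag{7}$$
3. If $2\le t\le L-1$, then a design with independent noises attains $\rho(\mathbb A_t,P)$ if and only if
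$$t(t-1)K^2+(m-t)\frac L{L-1}K\le m(m-1).\tag{8}$$

For a fixed distribution, the leakage need not be monotone in $t$ [1]. With optimal side information, part 1 shows that the high-SNR gain is smallest at the middle thresholds.

**Example 1.** For three out of five users, (7) gives
$$\rho=K\left(\frac{K^2+6K+3}{3K^2+6K+1}\right)^2.$$
Let $P=99$ and $D=\sigma^2/100$. The leakage is $3.32$ bits without side information, $3.04$ bits for the best design with independent noises, and $1.53$ bits for an optimal design. For two out of four users, (8) shows that independent noises are optimal up to $P\approx0.43$ and suboptimal beyond.

## V. Converse Proofs

In Section V-A, we express profiles as minima of quadratic forms and prove Theorem 1. Section V-B treats general access structures. Section V-C gives the reduction from $L$ to $L-2$ users, and Section V-D applies it to thresholds.

### A. Conversion to a variational problem

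Let $\mathcal F_L$ be the set of functions of the form
$$f(S)=\min_{u:\ \tau^\top u=1}u^\top\Big(Q_0+\sum_{\ell=1}^Ly_\ell(S)Q_\ell\Big)u,\tag{9}$$
where $\tau\ne0$ and $Q_0,\dots,Q_L\succeq0$ have any finite dimension. Such a function is nondecreasing and satisfies $f(\mathcal L)\le Kf(\emptyset)$. It is therefore either positive or identically zero. The set $\mathcal F_L$ is closed under positive scaling.

**Lemma 1.** The profiles with SNR at most $P$ are exactly the functions $f\in\mathcal F_L$ with $f(\emptyset)=1$.

*Proof.* For a design, $\operatorname{Cov}(\boldsymbol\xi|\mathbf Y_S)=M_S^{-1}$, where $M_S\triangleq I+\sum_{\ell\in S}H_\ell^\top H_\ell$. With $\tau$ the first coordinate vector,
$$f(S)=(\tau^\top M_S^{-1}\tau)^{-1}=\min_{\tau^\top u=1}u^\top M_Su .$$
This is (9) with $Q_\ell=H_\ell^\top H_\ell/P$ and $Q_0=I-\sum_{\ell\ge1}Q_\ell$.

Conversely, let (9) hold with $f(\emptyset)=1$, and set $Q\triangleq\sum_{j=0}^LQ_j$. Every $Q_j$ vanishes on $\ker Q$. So does $\tau^\top$, since otherwise $f(\emptyset)=0$. After passing to the quotient by $\ker Q$ and changing basis, we may assume $Q=I$. Then $f(\emptyset)=1$ gives $\|\tau\|=1$, and a rotation makes $\tau$ the first coordinate vector. The design $H_\ell\triangleq(PQ_\ell)^{1/2}$ has profile $f$. ∎

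**Lemma 2.**

(a) If $f$ is given by (9), then (3) holds for some $G_0,\dots,G_L\succeq0$, with $G_0=0$ if $Q_0=0$.

(b) Let $\mathbb S$ be a finite family of sets, let $G_j\succeq0$ be finitely many matrices indexed by $\mathbb S$, and let $\eta_j(S)\ge0$. If $\sum_j\eta_j(S)G_j(S,T)=h(S)$ for all $S,T\in\mathbb S$, then
$$h(S)=\min_{\mathbf 1^\top u=1}\sum_j\eta_j(S)\,u^\top G_ju,\qquad S\in\mathbb S.$$

*Proof.* (a) A minimizer $u_S$ in (9) satisfies $(Q_0+\sum_\ell y_\ell(S)Q_\ell)u_S=f(S)\tau$. Take $G_j(S,T)\triangleq u_S^\top Q_ju_T$.

(b) The matrix $M\triangleq\sum_j\eta_j(S)G_j\succeq0$ satisfies $Me_S=h(S)\mathbf 1$, where $e_S$ is the coordinate vector of $S$. If $\mathbf 1^\top w=0$, then $(e_S+w)^\top M(e_S+w)=h(S)+w^\top Mw\ge h(S)$, with equality at $w=0$. ∎

The equivalence in Theorem 1 and the dimension bound follow from Lemmas 1 and 2. Convexity holds because (3) is linear. Compactness holds because (3) bounds the diagonal entries of every $G_j$ by $K$.

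### B. Converse of Theorem 2

Take an optimal design. If $a=b$, there is nothing to prove, so let $\epsilon\triangleq\sqrt{b/a}<1$. With $M_S$ and $\tau$ as in the proof of Lemma 1, set $w_S\triangleq M_S^{-1}\tau$. Then
$$\|w_S\|^2+\sum_{\ell\in S}\|H_\ell w_S\|^2=1/f(S).\tag{10}$$
Hence $\psi_S\triangleq\sqrt{f(S)}\,\big(w_S,(\mathbb 1_{\{\ell\in S\}}H_\ell w_S)_{\ell\in\mathcal L}\big)$ is a unit vector. The vectors $\chi_A\triangleq\sqrt{a/f(A)}\,\psi_A$ and $\chi_B\triangleq\sqrt{f(B)/b}\,\psi_B$ have norm at most one.

Expand the identity $w_A^\top M_Aw_B=1/f(B)$ and multiply by $f(B)$. This gives
$$\sum_{\ell\in A\setminus B}\langle H_\ell w_A,\ f(B)H_\ell w_B\rangle=1-\epsilon\langle\chi_A,\chi_B\rangle.\tag{11}$$

We cancel the right-hand side with a geometric series. Let $\Phi_S\triangleq\bigoplus_{j\ge0}\epsilon^{j/2}\chi_S^{\otimes j}$, so that
$$\|\Phi_S\|^2\le\frac1{1-\epsilon},\qquad\langle\Phi_A,\Phi_B\rangle=\frac1{1-\epsilon\langle\chi_A,\chi_B\rangle}.$$
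These finitely many vectors span a Euclidean space. Set
$$p_{A,\ell}\triangleq H_\ell w_A\otimes\Phi_A\ \ (\ell\in A),\qquad q_{B,\ell}\triangleq f(B)H_\ell w_B\otimes\Phi_B\ \ (\ell\notin B),$$
and let the other components be zero. By (11), condition (4) holds. By (10) and the SNR constraint,
$$\|p_A\|^2\le\frac1{a(1-\epsilon)},\qquad\|q_B\|^2\le\frac{Pb}{1-\epsilon}.$$
Therefore $W\le\sqrt P\,\epsilon/(1-\epsilon)$, that is, $1/\epsilon\le1+\sqrt P/W$. ∎

### C. Removing two users

For $N\ge1$, let $\mathcal K_N$ be the convex cone of matrices, indexed by the subsets of $\{1,\dots,N\}$, of the form
$$Z(S,T)=\sum_{\ell=1}^Ny_\ell(S)G_\ell(S,T),\qquad G_\ell\succeq0.$$
Let $\mathcal K_0\triangleq\{0\}$. The matrices in $\mathcal K_N$ need not be symmetric. The cone is invariant under permutations of the users, and under $Z\mapsto\Omega Z\Omega$ for diagonal $\Omega$. Write $\theta_k\triangleq k/L$.

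**Lemma 3.** Let $L\ge2$, and let $Z\in\mathcal K_L$ satisfy $Z(S,T)=\zeta(|S|,|T|)$ for some function $\zeta$. Then there are vectors $v_k,v_k'$, $0\le k\le L$, in a Euclidean space such that
$$\zeta(k,l)=\big\langle\theta_kKv_k+(1-\theta_k)v_k',\ \theta_lv_l+(1-\theta_l)v_l'\big\rangle,\tag{12}$$
and such that the matrix
$$(S,T)\mapsto\big\langle Kv_{|S|+1}-v'_{|S|+1},\ v'_{|T|+1}-v_{|T|+1}\big\rangle,\tag{13}$$
indexed by the subsets of $\{1,\dots,L-2\}$, belongs to $\mathcal K_{L-2}$.

*Proof.* Identify the subsets of $\{1,\dots,N\}$ with the standard basis of $(\mathbb R^2)^{\otimes N}$, where $e_1$ marks membership and $e_0$ non-membership. Let $V_n$ be the space of symmetric tensors in $(\mathbb R^2)^{\otimes n}$. It has the orthonormal basis $s_{n,k}\triangleq\binom nk^{-1/2}\sum_{|S|=k}e_S$. We use two classical facts [21].

*Clebsch–Gordan decomposition.* The space $V_{n-1}\otimes\mathbb R^2$ is the orthogonal sum of the ranges of two $SL_2$-equivariant isometries, $U_n$ on $V_n$ and $U_n'$ on $V_{n-2}$, the second being absent if $n=1$. They are
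$$\begin{aligned}U_ns_{n,k}&=\sqrt{k/n}\;s_{n-1,k-1}\otimes e_1+\sqrt{1-k/n}\;s_{n-1,k}\otimes e_0,\\ U_n's_{n-2,k-1}&=\sqrt{1-k/n}\;s_{n-1,k-1}\otimes e_1-\sqrt{k/n}\;s_{n-1,k}\otimes e_0.\end{aligned}$$
Iterating, one factor at a time, decomposes $(\mathbb R^2)^{\otimes N}$ into orthogonal copies of $V_N,V_{N-2},\dots$. There is exactly one copy of $V_N$.

*Schur–Weyl duality.* On the sum of the copies of $V_n$, permutations of the factors act as $I\otimes\pi_n$. The representations $\pi_n$ are absolutely irreducible and pairwise inequivalent.

For a matrix $M$, let $M^{[n]}$ be the sum of its diagonal blocks over all copies of $V_n$. By Schur's lemma, the average of $M$ under conjugation by permutations is $\bigoplus_nM^{[n]}\otimes I/\dim\pi_n$. In particular, averaging preserves each $M^{[n]}$, and an invariant matrix is determined by these blocks.

Let $\Lambda$ denote the operator that acts as $\operatorname{diag}(1,K)$ on the last factor $\mathbb R^2$ and as the identity elsewhere. An invariant matrix $Z$ belongs to $\mathcal K_N$ if and only if it is the average of $\Lambda G$ for some $G\succeq0$.

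Decompose the first $N-1$ factors, and let $g_n$ be the sum of the diagonal blocks of $G$ over the copies of $V_{n-1}\otimes\mathbb R^2$. As $G$ varies, $(g_N,g_{N-2},\dots)$ ranges over all families of positive semidefinite matrices on these spaces. Since $\Lambda$ preserves each copy, an invariant $Z$ belongs to $\mathcal K_N$ if and only if, for some such family,
$$Z^{[n]}=U_n^\top\Lambda g_nU_n+U_{n+2}'^\top\Lambda g_{n+2}U'_{n+2},\qquad n=N,N-2,\dots\tag{14}$$
Terms containing $g_0$ or $g_{N+2}$ are omitted. The maps in (14) do not depend on $N$.

Now take $N=L$ and the given $Z$. Its entries depend only on cardinalities, so
$$Z^{[L]}(k,l)=\sqrt{\tbinom Lk\tbinom Ll}\;\zeta(k,l),\qquad Z^{[n]}=0\quad(n<L).$$
Write $g_L$ as a Gram matrix. Denote the vector attached to $s_{L-1,k-1}\otimes e_1$ by $\big(\binom Lk\theta_k\big)^{1/2}v_k$, and the vector attached to $s_{L-1,k}\otimes e_0$ by $\big(\binom Lk(1-\theta_k)\big)^{1/2}v'_k$. Set $v_0=v'_L=0$. Equation (14) for $n=L$ is then (12). Moreover, for $1\le k,l\le L-1$,
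$$-\big(U_L'^\top\Lambda g_LU_L'\big)(k-1,l-1)=\omega_k\omega_l\langle Kv_k-v_k',\ v_l'-v_l\rangle,\tag{15}$$
where $\omega_k\triangleq\big(\binom Lk\theta_k(1-\theta_k)\big)^{1/2}>0$.

If $L=2$, then (14) for $n=0$ says that (15) vanishes, as required. If $L\ge3$, the shorter family $(g_{L-2},g_{L-4},\dots)$ defines, through (14), an invariant matrix $\tilde Z\in\mathcal K_{L-2}$. Since $Z^{[n]}=0$ for $n<L$, the block $\tilde Z^{[L-2]}$ equals (15), and all lower blocks of $\tilde Z$ vanish. Thus (13) equals $\Omega\tilde Z\Omega$ for a positive diagonal matrix $\Omega$. ∎

### D. Converse of Theorem 3

The bound $\rho_L(L,0)\le K$ is immediate, so we may assume $L\ge2$.

*Step 1: Symmetrization.* Write an optimal profile in the form (9). Replace $Q_0$ by zero, and each $Q_\ell$, $\ell\ge1$, by $Q_\ell+Q_0/(L+zP)$. At the set $S$, this multiplies the contribution of $Q_0$ by $(L+|S|P)/(L+zP)$. Hence $f(S)$ does not decrease for $|S|\ge t$, and does not increase for $|S|\le z$.

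By Lemma 2(a), the matrix $(S,T)\mapsto f(S)$ now belongs to $\mathcal K_L$. Average it over all permutations and rescale. We obtain positive numbers $f_0,\dots,f_L$ such that $(S,T)\mapsto f_{|S|}$ belongs to $\mathcal K_L$ and
$$f_0=1,\qquad f_L\le K,\qquad f_t/f_z\ge\rho_L(t,z).$$

*Step 2: Reduction.* Apply Lemma 3 to this matrix, and set
$$c_k\triangleq\theta_kKv_k+(1-\theta_k)v_k',\qquad d_k\triangleq\theta_kv_k+(1-\theta_k)v_k'.$$
Then $\langle c_k,d_l\rangle=f_k$ for all $k,l$. In particular, $e\triangleq c_0=d_0$ is a unit vector, $\langle c_k,e\rangle=f_k$, and $\langle e,d_l\rangle=1$. We can therefore write
$$c_k=f_ke+\hat c_k,\qquad d_l=e+\hat d_l,$$
where $\hat c_k\perp e$, $\hat d_l\perp e$, and $\hat c_k\perp\hat d_l$ for all $k,l$. A direct computation gives
$$\begin{aligned}\nu_kc_k-Kd_k&=\theta_k(1-\theta_k)P\,(Kv_k-v_k'),\\ \mu_kd_k-c_k&=\theta_k(1-\theta_k)P\,(v_k'-v_k).\end{aligned}$$
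Let $\alpha_k\triangleq\nu_kf_k-K$ and $\beta_k\triangleq\mu_k-f_k$. For $S,T\subseteq\{1,\dots,L-2\}$, put $k=|S|+1$ and $l=|T|+1$. By (13) and a diagonal rescaling, the matrix with entries
$$\langle\nu_kc_k-Kd_k,\ \mu_ld_l-c_l\rangle=\alpha_k\beta_l-\nu_k\langle\hat c_k,\hat c_l\rangle-K\mu_l\langle\hat d_k,\hat d_l\rangle$$
belongs to $\mathcal K_{L-2}$. Define the Gram matrices $C(S,T)\triangleq\langle\hat c_k,\hat c_l\rangle$ and $C'(S,T)\triangleq\langle\mu_k\hat d_k,\mu_l\hat d_l\rangle$. Then, for some $G_\ell\succeq0$,
$$\sum_{\ell=1}^{L-2}y_\ell(S)G_\ell(S,T)+\nu_kC(S,T)+\frac K{\mu_k}C'(S,T)=\alpha_k\beta_l.\tag{16}$$
The coefficients $\nu_k$ and $K/\mu_k$ both decrease with $k$.

*Step 3: Boundary cases.* Let $1\le k\le L-1$. Taking $S=T$ in (16) gives $\alpha_k\beta_k\ge0$. Also, $\alpha_k+\nu_k\beta_k=\delta_k>0$. Hence $\alpha_k$ and $\beta_k$ are nonnegative and not both zero, and
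$$K/\nu_k\le f_k\le\mu_k .$$
This proves $\rho_L(t,0)\le\mu_t$ and $\rho_L(L,z)\le\nu_z$. It also shows that $\lambda_k\triangleq\alpha_k/\beta_k\in[0,\infty]$ is well defined. Solving for $f_k$ gives $f_k=\varphi_k(\lambda_k)$.

*Step 4: Recursion.* Let $1\le z<t\le L-1$ and $\rho'\triangleq\rho_{L-2}(t-1,z-1)$. We claim that
$$\lambda_t\le\rho'\lambda_z.\tag{17}$$

Suppose first that $\alpha_k\beta_k=0$ for some $k\in\{z,t\}$. At every set of size $k-1$, the diagonal entries of all the positive semidefinite matrices in (16) vanish. So do the corresponding rows and columns. Equation (16) then gives $\alpha_t\beta_z=0$. Thus $\lambda_t=0$ or $\lambda_z=\infty$, and (17) holds.

Otherwise, restrict (16) to the sets of sizes $z-1$ and $t-1$, and divide by $\beta_k\beta_l$. The rescaled matrices, which we denote by the same letters, are still positive semidefinite. The right-hand side becomes $\lambda_k$. By Lemma 2(b), for $k\in\{z,t\}$ and $|S|=k-1$,
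$$\lambda_k=\min_{\mathbf 1^\top u=1}u^\top\Big(\nu_kC+\frac K{\mu_k}C'+\sum_{\ell=1}^{L-2}y_\ell(S)G_\ell\Big)u .$$
Define $h\in\mathcal F_{L-2}$ by (9) with $\tau=\mathbf 1$, $Q_\ell=G_\ell$, and $Q_0=\nu_zC+(K/\mu_z)C'$. Then $h(S)=\lambda_z$ for $|S|=z-1$. Since $\nu_z\ge\nu_t$ and $K/\mu_z\ge K/\mu_t$, we also have $h(S)\ge\lambda_t$ for $|S|=t-1$. By Lemma 1, $h/h(\emptyset)$ is a profile for $L-2$ users. As $h$ is nondecreasing, $\lambda_t/\lambda_z\le\rho'$, which proves (17).

Finally, since $\varphi_t$ is nondecreasing,
$$\rho_L(t,z)\le\frac{\varphi_t(\lambda_t)}{\varphi_z(\lambda_z)}\le\frac{\varphi_t(\rho'\lambda_z)}{\varphi_z(\lambda_z)},$$
which is at most the right-hand side of (6). ∎

## VI. Conclusion

We optimized the side information in Gaussian secure source coding under a spectral SNR constraint. For thresholds, the optimal secrecy gain obeys an exact scalar recursion. For general access structures, the monotone witness size determines it to within one bit. Our converses apply to observations of every dimension, whereas our optimal designs may use up to $2^L$ dimensions per user. We have not determined the optimum when this dimension is fixed.

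## Appendix A: Proof of Proposition 1

If $a\ge b$, then (1) gives $\Delta\ge\frac12\log(rb/a)\ge\frac12\log(r/\rho)$. If $a\le b$, it gives $\Delta\ge\frac12\log r$. Since $\rho\ge1$ and $\Delta\ge0$, the lower bound follows.

Now take a design with $a/b=\rho$. If $r\ge a$, its minimum leakage is $\frac12\log(r/\rho)$, which is at most the stated upper bound. This case includes $r\ge K$, so (2) holds.

If $r<a$, multiply the first column of every $H_\ell$ by $\gamma\triangleq\sqrt{(r-1)/(a-1)}<1$. This preserves the SNR constraint and multiplies $f-1$ by $\gamma^2$. The new value of $a$ is $r$. By (1), the new minimum leakage is
$$\tfrac12\log\Big(1+(r-1)\frac{b-1}{a-1}\Big)\le\tfrac12\log\Big(1+\frac{r-1}\rho\Big).$$
The half-bit gap follows from $1+r/\rho\le2\max\{1,r/\rho\}$. ∎

## Appendix B: Achievability Proofs of Theorems 2 and 3

By Lemma 1 and scaling, it suffices to construct positive functions in $\mathcal F_L$. In (9), the variable may range over any finite-dimensional vector space.

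### A. General access structures

Take vectors that satisfy (4), and let $\mathcal U$ be the span of the $q_B$. On $\mathcal U$, the linear form $\tau(u)\triangleq\langle p_A,u\rangle$ does not depend on $A\in\mathbb A$. Define
$$f(S)\triangleq\min\Big\{\sum_\ell y_\ell(S)\|u_\ell\|^2:\ u\in\mathcal U,\ \tau(u)=1\Big\}.$$
Choosing $u=q_B$ gives $f(B)\le\|q_B\|^2$. For every feasible $u$, the Cauchy–Schwarz inequality gives $\sum_{\ell\in A}\|u_\ell\|^2\ge\|p_A\|^{-2}$, so $f(A)\ge K\|p_A\|^{-2}$. Optimizing over (4) yields $\rho\ge K/W^2$. ∎

### B. Threshold access structures

The function $\mu_{|S|}=\frac1L\sum_\ell y_\ell(S)$ belongs to $\mathcal F_L$, and shows that $\rho_L(t,0)\ge\mu_t$. The minimum of $\frac1L\sum_\ell y_\ell(S)x_\ell^2$ subject to $\frac1L\sum_\ell x_\ell=1$ is $K/\nu_{|S|}$. This function shows that $\rho_L(L,z)\ge\nu_z$.

Let $1\le z<t\le L-1$, $\rho'\triangleq\rho_{L-2}(t-1,z-1)$, and $0<\lambda<\infty$. By the convexity in Theorem 1, we may average an optimal profile for $L-2$ users over all permutations. After scaling, we get $h\in\mathcal F_{L-2}$ with $h(S)=h_{|S|}$, $h_{z-1}=\lambda$, and $h_{t-1}=\rho'\lambda$.

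Attach a copy of $h$ to each pair $\{i,j\}$, with the other $L-2$ users as its arguments, and define
$$f(S)\triangleq\min_{\frac1L\sum_\ell x_\ell=1}\Big\{\frac1L\sum_\ell y_\ell(S)x_\ell^2+\frac1{L^2}\sum_{i<j}h_{|S\setminus\{i,j\}|}\,(x_i-x_j)^2\Big\}.\tag{18}$$
Let $\tau'$ be the vector in a representation (9) of $h$. The term $h_{|S\setminus\{i,j\}|}(x_i-x_j)^2$ is the minimum of the quadratic form of that representation over the vectors $u_{ij}$ with $\tau'^\top u_{ij}=x_i-x_j$. These constraints define a subspace of the variables $(x,(u_{ij}))$ that does not depend on $S$. Hence $f\in\mathcal F_L$.

Let $|S|=k$ with $1\le k\le L-1$, and write $\theta=\theta_k$ and $\eta=h_{k-1}$. The objective in (18) is strictly convex and invariant under the permutations that preserve $S$. Its minimizer therefore takes one value $x$ on $S$ and one value $x'$ off $S$, with $\theta x+(1-\theta)x'=1$. The objective is then
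$$\theta Kx^2+(1-\theta)x'^2+\eta\,\theta(1-\theta)(x-x')^2=\theta(K+\eta)x^2+(1-\theta)(1+\eta)x'^2-\eta .$$
Minimizing gives
$$f(S)=\Big(\frac\theta{K+\eta}+\frac{1-\theta}{1+\eta}\Big)^{-1}-\eta=\varphi_k(h_{k-1}).$$
Since $f$ is nondecreasing, $\rho_L(t,z)\ge\varphi_t(\rho'\lambda)/\varphi_z(\lambda)$. The cases $\lambda\in\{0,\infty\}$ follow by continuity. ∎

## Appendix C: Proof of Corollary 2

For $2\le t\le L-1$, let $\rho'\triangleq\rho_{L-2}(t-1,t-2)$ and $F(\lambda)\triangleq\varphi_t(\rho'\lambda)/\varphi_{t-1}(\lambda)$. The recursion replaces $(t,m)$ by $(t-1,m-1)$.

*Part 1.* If $t=1$ or $m=1$, then $\rho=1+P/L$ and $tm=L$. Otherwise, by induction, $\rho'/K\to1/w$ with $w\triangleq(t-1)(m-1)$. Uniformly in $\lambda\in[0,\infty]$,
$$\frac{\varphi_t(\rho'\lambda)}K\to\frac{t\lambda}{(m-1)w+L\lambda},\qquad\frac1{\varphi_{t-1}(\lambda)}\to\frac m{L+(t-1)\lambda}.$$
The convergence is uniform because these are fractional linear functions whose suitably scaled coefficients converge, with positive limits in the denominators. The maximum of the product of the two limits is $tm/(L+w)^2$. This equals $1/(tm)$, since $L+w=tm$.

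*Part 2.* Let $L=2t-1$ with $t\ge2$. Put $\mu\triangleq\mu_t=\nu_{t-1}$ and $\nu\triangleq\nu_t=\mu_{t-1}$. With $s\triangleq K/\lambda+\rho'\lambda$,
$$F(\lambda)=\frac{\mu s+K+\mu^2\rho'}{\nu s+K\rho'+\nu^2}.$$
The derivative in $s$ has the sign of $(\mu\rho'-\nu)(K-\mu\nu)$, which is negative. The maximum is therefore at $s=2\sqrt{K\rho'}$. In terms of $\kappa_t\triangleq\sqrt{K\rho_{2t-1}(t,t-1)}$, this gives
$$\kappa_t=\frac{K+\mu\kappa_{t-1}}{\nu+\kappa_{t-1}},\qquad\kappa_1=K .$$
Set $r_t\triangleq(\kappa_t+1)/(\kappa_t-1)$. Then $r_1=x$, and substitution yields
$$t\,r_t=(2t-1)x-(t-1)/r_{t-1}.$$
The Legendre polynomials satisfy $t\mathsf P_t=(2t-1)x\mathsf P_{t-1}-(t-1)\mathsf P_{t-2}$, with $\mathsf P_0=1$ and $\mathsf P_1=x$. Hence $r_t=\mathsf P_t(x)/\mathsf P_{t-1}(x)$, and (7) follows.

*Part 3.* Consider independent noises with $\sum_\ell s_\ell=s\le P$. Averaging over the sets of sizes $t$ and $t-1$ gives
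$$\frac ab\le\frac{L+ts}{L+(t-1)s}\le\frac{\mu_t}{\mu_{t-1}}=F(\infty),$$
with equality when every $s_\ell=P/L$. After clearing denominators, $F(\lambda)\le F(\infty)$ becomes
$$K(\delta_t-\delta_{t-1})+\lambda(\mu_{t-1}\delta_t-\rho'\mu_t\delta_{t-1})\ge0 .$$
If the coefficient of $\lambda$ is nonnegative, then $\delta_t>\delta_{t-1}$. Independent noises are therefore optimal if and only if
$$\rho'\,\frac{tK+m-1}{(t-1)K+m}\le\frac{t(m-1)}{(t-1)m}.\tag{19}$$

For $L-2$ users, independent noises achieve
$$\rho_0'\triangleq\frac{(t-1)K+m-2}{(t-2)K+m-1}\le\rho'.$$
Replace $\rho'$ by $\rho_0'$ in (19), clear denominators, and divide by $t+m-2=L-1$. The result is exactly (8). Thus (8) is necessary.

For sufficiency, assume (8). We show by induction on $t$ that $\rho'=\rho_0'$, which gives (19). For $t=2$, this is a boundary case of Theorem 3.

Let $t\ge3$. The left side of (19), with $\rho'_0$ in place of $\rho'$, exceeds one. Hence $m>t$ and $L\ge6$. Now (8) gives $t(t-1)K^2\le m(m-1)$, and so $K\le(m-1)/(t-1)$. Using $\frac{L-2}{L-3}\le\frac43\le\frac{2(t-1)}t$, we obtain
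$$(t-1)(t-2)K^2+(m-t)\frac{L-2}{L-3}K\le\frac{m-1}t\big((t-2)m+2(m-t)\big)=(m-1)(m-2).$$
This is (8) for $(t-1,m-1)$, so $\rho'=\rho_0'$ by the induction hypothesis. ∎

## Appendix D: Proof of Corollary 1

By Theorem 2, it suffices to bound $W$.

### A. Upper bound

We use the classical optimal factorization of the $2\times2$ triangular matrix of ones. Take plane vectors $n_1,n_0',n_0,n_1'$ of squared norm $2/\sqrt3$, at angles $0^\circ,30^\circ,60^\circ,90^\circ$ respectively. Then $\langle n_i,n'_j\rangle=1-ij$. For $\ell\in A$ and for $\ell\notin B$, respectively, set
$$p_{A,\ell}\triangleq\bigotimes_{j<\ell}n_{\mathbb 1\{j\in A\}},\qquad q_{B,\ell}\triangleq\bigotimes_{j<\ell}n'_{\mathbb 1\{j\notin B\}}.$$
The set $A\setminus B$ is nonempty. Its smallest element contributes one to $\langle p_A,q_B\rangle$, and its other elements contribute zero. So (4) holds, and
$$W\le\sum_{j=0}^{L-1}(2/\sqrt3)^j<7\,(4/3)^{L/2}.$$

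### B. Lower bound

Let $\Gamma$ be a real matrix whose rows are labeled by authorized sets and whose columns are labeled by unauthorized sets, with repetitions allowed. Let $\Gamma_\ell$ be its submatrix with rows $A\ni\ell$ and columns $B\not\ni\ell$. For unit vectors $u,u'$, condition (4) gives
$$u^\top\Gamma u'=\sum_\ell\sum_{A,B}\Gamma(A,B)\langle u_Ap_{A,\ell},u'_Bq_{B,\ell}\rangle\le\sum_\ell\|\Gamma_\ell\|\Big(\sum_Au_A^2\|p_{A,\ell}\|^2\Big)^{1/2}\Big(\sum_Bu_B'^2\|q_{B,\ell}\|^2\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, we obtain the monotone form of the adversary bound of [14]:
$$\|\Gamma\|\le W\max_\ell\|\Gamma_\ell\|.\tag{20}$$

We apply (20) to Tseitin's parity constraints. There are $h>0$ and infinitely many 3-regular graphs $(V,E)$ whose edge boundaries satisfy $|\partial U|\ge h|U|$ whenever $|U|\le n/2$, where $n\triangleq|V|$ [22]. Fix such a graph with $n\ge6$, and signs $\varepsilon_v$ with $\prod_v\varepsilon_v=-1$.

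For $i,j\in\mathbb Z_4$, let $g(i,j)=1$ if $i+j\in\{0,1\}$, and $g(i,j)=-1$ otherwise. The matrix $g$ has zero row sums, zero column sums, and norm $2\sqrt2$. For $x,x'\in\mathbb Z_4^E$, let
$$s_v(x,x')\triangleq\varepsilon_v\prod_{e\ni v}g(x_e,x'_e).$$
Every edge has two endpoints, so $\prod_vs_v(x,x')=-1$.

The users are the pairs $(v,\alpha)$, where $\alpha$ assigns elements of $\mathbb Z_4$ to the three edges at $v$. Thus $L=64n$. Let $\mathbb A$ be generated by the sets $A_x\triangleq\{(v,x|_v):v\in V\}$, where $x|_v$ is the restriction of $x$ to the edges at $v$. Let $B_{x'}\triangleq\{(v,\alpha):s_v(\alpha,x')=1\}$. For every $x$, some $s_v(x,x')$ equals $-1$. Hence $B_{x'}$ contains no $A_x$ and is unauthorized.

For $U\subseteq V$, let $s_U$ be the entrywise product of the matrices $s_v$, $v\in U$. Up to sign, it is a tensor product with the factor $g$ on the edges of $\partial U$ and the all-ones matrix on the other edges. Therefore $\|s_U\|=4^{|E|}2^{-|\partial U|/2}$. The graph is connected, so distinct sets of size less than $n/2$ have distinct boundaries. Their matrices thus have orthogonal row spaces and orthogonal column spaces.

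Let $k\triangleq n/2-2$ and $\Gamma\triangleq\sum_{|U|\le k}s_U$, so that $\|\Gamma\|=4^{|E|}$. Pairing each $U\not\ni v$ with $U\cup\{v\}$ gives the entrywise identity
$$\Gamma\cdot\frac{1-s_v}2=\frac12\sum_{|U|=k,\ v\notin U}\big(s_U-s_{U\cup\{v\}}\big).$$
This matrix has norm at most $4^{|E|}2^{-hk/2}$. For $\ell=(v,\alpha)$, it contains $\Gamma_\ell$ as a submatrix, because $s_v=-1$ on all entries of $\Gamma_\ell$. By (20), $W\ge2^{hk/2}\ge2^{cL}$ for a constant $c>0$. ∎
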